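\documentclass[11pt,a4paper]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=20mm]{geometry}
\usepackage{hyperref}

\DeclareMathOperator{\detect}{Detect}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\mst}{mst}
\DeclareMathOperator{\cut}{cut}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\ma}{\mathcal}
\newcommand{\ov}{\overline}

\begin{document}
\title{Static Error Detection in Communication Networks\\ for Almost All Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Each of the $n$ vertices of a connected graph stores an $m$-bit symbol, and the vertices have to decide, by a static deterministic protocol, whether their symbols form a codeword of a given code. Collecting all the symbols at one vertex costs $(n-1)m$ bits on the complete graph. Shangguan and Tamo asked for which codes one can do better. For MDS codes of small dimension their lower bound is about half of this cost.

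We answer the question for almost all codes, not necessarily linear, of fixed length $n\ge3$, dimension $k$ and minimum distance at least $d\ge2$, as $m\to\infty$. If $k\ge2$, then the trivial protocol on the complete graph is optimal up to $O(1)$ bits. This holds in particular for almost all MDS codes of dimension $k\ge 2$. For real $0<k<2$ we determine the cost on the complete graph up to $O(\sqrt m)$ bits. On an arbitrary graph we determine it within a factor of $2+o(1)$, and up to $O(\log m)$ bits if $k\ge2n/3$. On expanders it exceeds the linear programming bound obtained from cuts by a factor of $\Omega(\log k)$. The lower bounds are proved by counting, and do not give explicit or linear codes.
\end{abstract}

\section{Introduction}

Let $Q=\{0,1\}^m$ and $q=2^m$, and let $C\subseteq Q^n$ be a code of dimension $k=\log_q|C|$ and minimum distance at least $2$. The vertices $v_1,\ldots,v_n$ of a connected graph $G=(V,E)$ hold the coordinates of a vector $\vec x\in Q^n$. In the error detection problem $\detect(G,C)$, introduced by Shangguan and Tamo \cite{ST}, they exchange messages along the edges in order to find out whether $\vec x\in C$. The protocol is deterministic and static, meaning that the schedule and the lengths of the messages are fixed in advance. The least possible number of transmitted bits, divided by $m$, is denoted by $|\detect(G,C)|$.

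The trivial protocol sends every symbol to one vertex along a shortest path. Its normalized cost is
\[
\sigma(G):=\min_{r\in V}\sum_{v\in V}\dist(v,r),
\]
which equals $n-1$ on the complete graph $K_n$. It is not always optimal: for the repetition code the cost on any Hamiltonian graph is $n/2+o(1)$, as shown by Alon, Efremenko and Sudakov \cite{AES}. Shangguan and Tamo proved the general bound $|\detect(G,C)|\ge k$, and a linear programming bound which for MDS codes with $k\le n/2$ gives
\begin{equation}\label{eq:ST}
|\detect(G,C)|\ge\frac{n(n-1)}{2(n-k)}.
\end{equation}
They also proved that linear protocols cost at least $n-1$. They asked whether MDS codes of dimension $k\ge2$ admit nontrivial protocols on $K_n$, and more generally which codes do (see Section 3 and Problem (2) in Section 7 of \cite{ST}).

For fixed $k$ and large $n$ there is a factor of about $2$ between \eqref{eq:ST} and the trivial protocol. This gap cannot be closed by improving the two-party bounds behind \eqref{eq:ST}. Indeed, two players who hold the symbols on the two sides of a cut $(A,\ov A)$ can solve the problem with $\min\{|A|,|\ov A|,k\}\cdot m+O(1)$ bits. So reductions to two-party problems across cuts asymptotically give no more than
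\begin{equation}\label{eq:cut}
\cut_k(G):=\min\Big\{\sum_{e\in E}t(e):\ t\ge0,\ \sum_{e\in(A,\ov A)}t(e)\ge\min\{|A|,|\ov A|,k\}\text{ for all }A\subseteq V\Big\}.
\end{equation}
On $K_n$ with $k\le n/2$ the constant function $t=1/(n-k)$ is feasible, and its value is the right-hand side of \eqref{eq:ST}.

In this paper we give a different method, which determines the cost for a typical code. We fix $n\ge3$, $2\le d\le n$ and a real number $0<k\le n-d+1$, and consider all codes with $\lfloor q^k\rfloor$ codewords and minimum distance at least $d$. A statement holds for \emph{almost all} codes if the proportion of these codes that satisfy it tends to $1$ as $m\to\infty$. The case $k=n-d+1$ is allowed, and then we are speaking of almost all MDS codes. Our results are as follows.

\begin{itemize}
\item For almost all codes, $|\detect(K_n,C)|=\phi_n(k)+O(m^{-1/2})$ (see Theorem \ref{thm:complete}), where
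\begin{equation}\label{eq:phi}
\phi_n(k):=\begin{cases}
kn/2,&0<k\le1,\\
(k(n-1)+1)/2,&1\le k\le3/2,\\
(k(n-3)+4)/2,&3/2\le k\le2,\\
n-1,&k\ge2.
\end{cases}
\end{equation}
For $k\ge2$ and almost all codes, no static protocol on $K_n$ saves more than a constant number of bits over the trivial one (see Corollary \ref{cor:trivial}). Hence there is no way to save a constant fraction of the trivial cost for all $(n,k)$ MDS codes, for any $2\le k\le n-1$.

\item For almost all codes and every $G$, the cost is given within a factor of $2+o(1)$ by a network design parameter $W_k(G)$ (see Theorem \ref{thm:general}). On bounded degree expanders and for large $k$ it is $\Omega(n\log k)$, whereas $\cut_k(G)=O(n)$ (see Corollary \ref{cor:expander}).

\item If $k\ge2n/3$, then for almost all codes the trivial protocol is optimal up to $O(\log m)$ bits on every connected graph (see Theorem \ref{thm:highrate}). This is false for every $k<\lfloor n/2\rfloor$.
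\end{itemize}

The lower bounds are counting arguments in the tradition of Shannon \cite{Shannon}. Counting the protocols themselves is of little use here, since a single vertex that receives $(k-1+\epsilon)m$ bits has more possible behaviors than there are codes. We record instead only the \emph{set} of views that a vertex, or a group of vertices, has on codewords. These sets determine the code. Such a set is expensive to describe only if some vertex of the group nearly learns the codeword, and even then, since the set is unordered, its description is shorter by $km$ bits per codeword than one might expect. The protocol has to make up for this loss by additional communication.

\medskip
{\it Related work.} The closest results are those of \cite{ST} quoted above. The repetition code was studied in \cite{LV,AES}, and our protocols for $k<2$ are built on the cycle protocol of \cite{AES}, which uses Behrend's construction \cite{Behrend}. Chattopadhyay, Radhakrishnan and Rudra \cite{CRR} and Chattopadhyay and Rudra \cite{CR} proved lower bounds on general graphs in terms of $\sigma(G)$ and of Steiner trees. Their bounds concern explicit functions, such as element distinctness and disjointness, and apply to randomized protocols, but lose factors polylogarithmic in $n$. Drucker, Kuhn and Oshman \cite{DKO} used counting to obtain a non-explicit bound on the number of rounds in the congested clique. For MDS codes we rely on Keevash's enumeration of partite designs \cite{Keevash}.

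\section{Preliminaries}

The parameters $n,k,d$ are fixed as in the introduction, and $m$ is sufficiently large. Constants implied by $O(\cdot)$ may depend on $n,k,d$, except in the discussion of expanders. Logarithms are to base $2$ unless a base is shown. Put $N=\lfloor q^k\rfloor\ge q^k/2$, and let $\ma C$ be the family of all $N$-element subsets of $Q^n$ with minimum distance at least $d$. Note that $k\le n-1$.

For $A\subseteq V$, let $\ov A=V\setminus A$, let $(A,\ov A)$ be the set of edges with exactly one endpoint in $A$, and let $\vec x_A$ be the restriction of $\vec x$ to $A$. As in \cite{ST}, $\vec x_A\vee\vec y_{\ov A}$ is the vector that agrees with $\vec x$ on $A$ and with $\vec y$ on $\ov A$.

In each round of a {\it static protocol}, a prescribed vertex sends a prescribed neighbor a message of prescribed length, computed from its own symbol and the messages it has received. The {\it transcript} on an edge $e$ is the concatenation of all messages sent along $e$, in both directions. We write $m\beta(e)$ for its length, and put
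\[
\beta(A)=\sum_{e\in(A,\ov A)}\beta(e).
\]
The {\it cost} of the protocol is $\sum_{e\in E}\beta(e)$.

The {\it $A$-view} of an input $\vec x$ consists of $\vec x_A$ and the transcripts on the edges of $(A,\ov A)$. It is a string of $m(|A|+\beta(A))$ bits. When $A=\{v\}$ we call it the view of $v$. Since the messages inside $A$ can be simulated, the $A$-view determines the view of every vertex of $A$. A protocol {\it solves} $\detect(G,C)$ if on every input some vertex knows the answer, that is, all inputs giving this vertex the same view lie in $C$, or all lie outside $C$. This vertex may depend on the input. An optimal protocol has cost at most $\sigma(G)\le n^2$.

The following is the usual cut-and-paste property, in a form that allows several parts (compare Lemma 2.1 of \cite{ST}).

\begin{lemma}\label{lem:glue}
Consider a static protocol that solves $\detect(G,C)$ and a partition $V=B_1\cup\cdots\cup B_p$. Let $\vec c^{\,1},\ldots,\vec c^{\,p}\in C$, and assume that $\vec c^{\,i}$ and $\vec c^{\,j}$ have the same transcript on each edge between $B_i$ and $B_j$. Let $\vec z$ agree with $\vec c^{\,i}$ on $B_i$ for all $i$. Then $\vec z$ has the same $B_i$-view as $\vec c^{\,i}$ for all $i$, and $\vec z\in C$.
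\end{lemma}

\begin{proof}
We show by induction on the rounds that every vertex of $B_i$ sends and receives the same messages on $\vec z$ as on $\vec c^{\,i}$. If the next sender lies in $B_i$, then it has the same symbol and the same past as on $\vec c^{\,i}$, so it sends the same message. If the receiver lies in another part $B_j$, then by assumption this is also the message that it gets on $\vec c^{\,j}$. Thus on $\vec z$ each vertex has a view that it also has on a codeword. Applying this to a vertex that knows the answer gives $\vec z\in C$.
\end{proof}

We also need to know that there are many codes.

\begin{lemma}\label{lem:count}
There is a constant $\alpha>0$ such that $|\ma C|\ge(\alpha q^{n-k})^N$.
\end{lemma}

\begin{proof}
Suppose that $k<n-d+1$. A Hamming ball of radius $d-1$ has at most $2^nq^{d-1}$ elements, and
\begin{equation}\label{eq:balls}
N\cdot2^nq^{d-1}\le q^n/2.
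\end{equation}
Choosing the codewords one at a time gives $|\ma C|\ge(q^n/2)^N/N!\ge(q^{n-k}/2)^N$.

Now let $k=n-d+1$. If $k=1$, then $|\ma C|=(q!)^{n-1}\ge(q/e)^{(n-1)q}$. If $k\ge2$, then a code in $\ma C$ is the same as a decomposition of the complete $n$-partite $k$-graph with parts of size $q$ into copies of the complete $k$-graph on $n$ vertices. Theorem 2.8 of \cite{Keevash} states that for any $k$-graph $F$ on $n$ vertices with $|F|$ edges, the number of $F$-decompositions of the $q$-blowup of $F$ is $((e^{1-|F|}+o(1))q^{n-k})^{q^k}$ as $q\to\infty$. We apply it with $F$ complete.
\end{proof}

\section{A counting bound on the communication around the hubs}

In this section we prove the inequalities from which all our lower bounds follow. For $H\subseteq V$, an {\it $H$-family} is a family of pairwise disjoint sets $A_1,\ldots,A_t\subseteq V$, each of which meets $H$, and whose union contains $H$. If $H=\emptyset$, the only such family is the empty one, with $t=0$.

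\begin{theorem}\label{thm:hubs}
There is a constant $K\ge1$ such that, with $\eta=(K+3\log m)/m$, all but at most $2^{-N}|\ma C|$ of the codes $C\in\ma C$ have the following property. For every connected graph $G$ on $V$ and every static protocol of cost at most $n^2$ that solves $\detect(G,C)$, there is a nonempty set $H\subseteq V$ such that:
\begin{itemize}
\item[$(a)$] every $H$-family $A_1,\ldots,A_t$ satisfies
\[
\sum_{i=1}^t\beta(A_i)\ge\Big(n-\sum_{i=1}^t|A_i|\Big)+k(t-1)-\frac Km;
\]
\item[$(b)$] $|A|+\beta(A)\ge k+1-\eta$ whenever $A$ meets $H$;
\item[$(c)$] $\beta(A)\ge k-\eta$ whenever both $A$ and $\ov A$ meet $H$.
\end{itemize}
\end{theorem}

We call a code with this property {\it hard}. Thus almost all codes are hard.

Fix a static protocol that solves $\detect(G,C)$, where $C\in\ma C$. A vertex $v$ is a {\it hub} of a codeword $\vec x$ if at most $m$ codewords give $v$ the same view as $\vec x$ does. Let $C_H$ be the set of codewords whose set of hubs is exactly $H$, and let $N_H=|C_H|$. The sets $C_H$ partition $C$. We say that $H$ is {\it popular} if $N_H\ge N/m$. The next lemma gives $(b)$ and $(c)$ for every code and every popular set.

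\begin{lemma}\label{lem:popular}
If $H$ is popular and $A$ meets $H$, then $q^{|A|+\beta(A)}\ge qN/m^2$. If $\ov A$ also meets $H$, then $q^{\beta(A)}\ge N/m^3$.
\end{lemma}

\begin{proof}
The $A$-view of a codeword of $C_H$ determines the view of one of its hubs, so it is shared by at most $m$ codewords. Hence the codewords have at least $N/m^2$ different $A$-views. On the other hand, suppose that $\vec x,\vec y\in C$ have the same transcripts on $(A,\ov A)$. Then $\vec y_A\vee\vec x_{\ov A}\in C$ by Lemma \ref{lem:glue}, so $\vec x_A$ and $\vec y_A$ cannot differ in exactly one coordinate. Therefore each of the $q^{\beta(A)}$ choices of transcripts occurs in at most $q^{|A|-1}$ of the $A$-views of codewords. This proves the first assertion.

For the second, fix $\vec x\in C_H$, and let $\vec y\in C$ have the same transcripts as $\vec x$ on $(A,\ov A)$. By Lemma \ref{lem:glue}, $\vec x_A\vee\vec y_{\ov A}$ is a codeword with the same $A$-view as $\vec x$. So there are at most $m$ possibilities for $\vec y_{\ov A}$, and by symmetry at most $m$ for $\vec y_A$. It follows that the codewords of $C_H$ produce at least $N_H/m^2\ge N/m^3$ different tuples of transcripts on $(A,\ov A)$.
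\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:hubs}}]
The constant $K$ will be chosen at the end. For $H=\emptyset$ statement $(a)$ reads $0\ge n-k-K/m$, which is false for large $m$. By Lemma \ref{lem:popular}, it therefore suffices to find a popular set that satisfies $(a)$.

Call $C\in\ma C$ {\it exceptional} if for some graph and some static protocol of cost at most $n^2$ solving the problem, no popular set satisfies $(a)$. For an exceptional code fix such a protocol, and for each popular $H$ fix an $H$-family $A_1,\ldots,A_t$ that violates $(a)$. Equivalently,
\begin{equation}\label{eq:violate}
\sum_{i=1}^t\big(|A_i|+\beta(A_i)-k\big)<n-k-\frac Km.
\end{equation}
The {\it blocks} of $H$ are the sets $A_i$ and the singletons outside their union. They partition $V$. We record the following data, treating non-edges as edges with $\beta(e)=0$.
\begin{itemize}
\item[$(i)$] The integers $m\beta(e)$ and $N_H$, and the chosen family for each popular $H$.
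\item[$(ii)$] For each unpopular $H$, the set $C_H$.
\item[$(iii)$] For each popular $H$ and each $v\notin A_1\cup\cdots\cup A_t$, the set of views of $v$ on the codewords of $C_H$.
\item[$(iv)$] For each popular $H$ and each $i$, the set of $A_i$-views of the codewords of $C_H$.
\end{itemize}

We claim that the record determines $C$. For a popular $H$, let $D_H$ be the set of all $\vec z\in Q^n$ for which one can assign a string of length $m\beta(e)$ to each edge $e$ between different blocks, so that for every block $B$, the vector $\vec z_B$ and the strings on $(B,\ov B)$ form one of the recorded $B$-views. This set depends only on the record. We have $C_H\subseteq D_H$ by definition, and $D_H\subseteq C$ by Lemma \ref{lem:glue}. So $C$ is the union of the sets $D_H$ and the sets recorded in $(ii)$, as claimed.

It remains to count the records. There are $2^{O(m)}\le2^N$ choices in $(i)$. Each set in $(ii)$ has a known size smaller than $N/m$, so it can be chosen in at most $q^{nN/m}=2^{nN}$ ways. A vertex $v$ in $(iii)$ is not in $H$, so each recorded view of $v$ is shared by more than $m$ codewords of $C$. Hence there are at most $N/m$ such views. Each has a known length of at most $(n^2+1)m$ bits, so their set can be chosen in at most $2^{(n^2+2)N}$ ways.

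A set in $(iv)$ has at most $N_H$ elements, taken from a universe of size $U_i=q^{|A_i|+\beta(A_i)}$. By Lemma \ref{lem:popular}, $U_i\ge N\ge N_H$. The number of choices is therefore at most
\[
\sum_{j\le N_H}\binom{U_i}{j}\le\Big(\frac{eU_i}{N_H}\Big)^{N_H}=\Big(\frac{eN}{N_H}\Big)^{N_H}\Big(\frac{U_i}N\Big)^{N_H}\le e^N\Big(\frac{U_i}N\Big)^{N_H}.
\]
By \eqref{eq:violate} and $N\ge q^k/2$, we have $\prod_{i=1}^t(U_i/N)\le2^{n-K}q^{n-k}$. The last quantity is at least $1$ for large $m$, and $\sum_HN_H=N$. Multiplying over the at most $2^n$ sets $H$ and their at most $n$ blocks, we find that the number of exceptional codes is at most
\[
2^{K_0N}\big(2^{n-K}q^{n-k}\big)^N,
\]
where $K_0$ depends only on $n$. By Lemma \ref{lem:count}, this is at most $2^{-N}|\ma C|$ once $K\ge K_0+n+1-\log\alpha$.
\end{proof}

\section{The cost of error detection over an arbitrary graph}

For a nonempty $H\subseteq V$, let $\mst(H)$ be the weight of a minimum spanning tree of the complete graph on $H$, where the weight of a pair is its distance in $G$. For $\kappa>0$ define
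\[
W_\kappa(G)=\min_{\emptyset\ne H\subseteq V}\Big\{\sum_{v\in V}\dist(v,H)+\kappa\cdot\mst(H)\Big\}.
\]
This is the optimum of the connected facility location problem with no opening costs, also called rent-or-buy (see, e.g., \cite{SK}). Since $W_k(G)\le2W_{k/2}(G)$, the following theorem determines the cost for almost all codes within a factor of $2+o(1)$.

\begin{theorem}\label{thm:general}
For every hard code $C\in\ma C$ and every connected graph $G$,
\[
W_{k/2}(G)-O(1/m)\le|\detect(G,C)|\le W_k(G)+O(1/m).
\]
The upper bound holds for all codes in $\ma C$.
\end{theorem}

We first derive two consequences. The first says that for almost all codes of dimension at least $2$, the bound of \cite{ST} for linear protocols holds, up to $O(1)$ bits, for all static protocols.

\begin{corollary}\label{cor:trivial}
If $k\ge2$ and $C\in\ma C$ is hard, then every static protocol that solves $\detect(G,C)$ transmits at least $(n-1)m-O(1)$ bits. In particular, for almost all $(n,k)$ MDS codes with $2\le k\le n-1$, the trivial protocol on $K_n$ is optimal up to $O(1)$ bits.
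\end{corollary}

\begin{proof}
For every nonempty $H$ we have $\sum_v\dist(v,H)+\frac k2\mst(H)\ge(n-|H|)+(|H|-1)$.
\end{proof}

\begin{corollary}\label{cor:expander}
Let $G$ have maximum degree $\Delta$, and suppose that $|(A,\ov A)|\ge\gamma|A|$ whenever $|A|\le n/2$, where $\gamma>0$. Then $\cut_k(G)\le\Delta n/(2\gamma)$, while every hard code satisfies
\[
|\detect(G,C)|\ge\frac n2\big\lfloor\log_\Delta(\sqrt k/4)\big\rfloor-O(1/m).
\]
\end{corollary}

\begin{proof}
The constant function $t=1/\gamma$ is feasible in \eqref{eq:cut}. Let $r=\lfloor\log_\Delta(\sqrt k/4)\rfloor$, which we may assume to be positive, and let $H$ attain $W_{k/2}(G)$. If $|H|-1\ge n/\sqrt k$, then $\frac k2\mst(H)\ge n\sqrt k/2\ge nr/2$. Otherwise $|H|\le2n/\sqrt k$, so at most $|H|\Delta^r\le n/2$ vertices are at distance less than $r$ from $H$, and $\sum_v\dist(v,H)\ge nr/2$.
\end{proof}

To prove Theorem \ref{thm:general} we apply Theorem \ref{thm:hubs}$(a)$ to balls that grow around $H$ and merge when they meet. This is the standard dual construction for Steiner trees \cite{GW}, which was used for communication lower bounds in \cite{CR}.

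\begin{lemma}\label{lem:moats}
If a static protocol and a nonempty set $H$ satisfy Theorem \ref{thm:hubs}$(a)$, then the cost of the protocol is at least
\[
\sum_{v\in V}\dist(v,H)+\frac k2\mst(H)-\frac{Kn}m.
\]
\end{lemma}

\begin{proof}
Let $0<\rho<n$, with $2\rho$ not an integer. Join two vertices of $H$ if their distance is less than $2\rho$, and let $H_1,\ldots,H_{t(\rho)}$ be the resulting components. The sets $A_i(\rho)=\{v:\dist(v,H_i)<\rho\}$ are pairwise disjoint, and so they form an $H$-family. Hence
\begin{equation}\label{eq:rho}
\sum_i\beta(A_i(\rho))\ge|\{v:\dist(v,H)>\rho\}|+k(t(\rho)-1)-K/m.
\end{equation}
By Kruskal's algorithm, $t(\rho)-1$ is the number of edges of weight greater than $2\rho$ in a minimum spanning tree on $H$. So the integral of the right-hand side of \eqref{eq:rho} over $(0,n)$ is the asserted bound.

To bound the integral of the left-hand side, consider an edge $uv$, with $a=\dist(u,H)\le b=\dist(v,H)\le a+1$. It lies in none of the cuts $(A_i(\rho),\ov{A_i(\rho)})$ if $\rho<a$, in one of them if $a<\rho<b$, and never in more than two. If $\rho>(a+b+1)/2$, then a vertex of $H$ nearest to $u$ and one nearest to $v$ lie in the same component, so $u$ and $v$ lie in the same set $A_i(\rho)$. The coefficient of $\beta(uv)$ in the integral is thus at most
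\[
(b-a)+2\Big(\frac{a+b+1}2-b\Big)=1.\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:general}}]
The lower bound follows by applying Lemma \ref{lem:moats} to an optimal protocol.

For the upper bound, let $H$ attain $W_k(G)$, and take a rooted tree $T\subseteq G$ that contains $H$ and has at most $\mst(H)$ edges. First, every symbol is sent along a fixed shortest path to $H$. Then $T$ is processed from the leaves upwards. Each vertex other than the root sends its parent the index of a codeword that agrees with all the symbols delivered to its subtree, or a signal that there is no such codeword. This takes at most $km+1$ bits. The parent either recovers these symbols or learns that $\vec x\notin C$, so in the end the root knows the answer.
\end{proof}

\section{Error detection over the complete graph - The asymptotic cost}

In this section we determine the typical cost on $K_n$ in every dimension. Recall the function $\phi_n$ from \eqref{eq:phi}.

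\begin{theorem}\label{thm:complete}
For almost all codes $C\in\ma C$,
\[
\phi_n(k)-O\Big(\frac{\log m}m\Big)\le|\detect(K_n,C)|\le\phi_n(k)+O\Big(\frac1{\sqrt m}\Big).
\]
\end{theorem}

Thus, for almost all codes, a constant fraction of the trivial cost can be saved exactly when $k<2$ if $n\ge4$, and exactly when $k<3/2$ if $n=3$. The four pieces of $\phi_n$ correspond to protocols in which $n$, $n-1$, $n-2$ and $1$ vertices learn the codeword.

The protocols need three tools. The first is the construction behind the cycle protocol of \cite{AES}. We include a proof, since we also use the bound on the fibers.

\begin{lemma}[see \cite{AES,Behrend}]\label{lem:cycle}
Let $2\le\ell\le n$ and $1\le s\le2m$. There are maps $f_1,\ldots,f_\ell$ from $\{0,1\}^s$ to strings of length $s/2+O(\sqrt m)$, whose fibers have size at most $2^{s/2+O(\sqrt m)}$, with the following property. If $f_i(z_i)=f_i(z_{i+1})$ for $1\le i\le\ell$, where $z_{\ell+1}=z_1$, then $z_1=\cdots=z_\ell$.
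\end{lemma}

\begin{proof}
Let $r=\lceil\sqrt m\rceil+1$ and $R=\lceil(r2^s)^{1/(2r-2)}\rceil$. Among the pairs $(a,b)$ of vectors in $\{1,\ldots,R\}^r$, at least $R^{2r}/(rR^2)\ge2^s$ have the same value of $\|b\|_2^2$. Identify $\{0,1\}^s$ with a set of such pairs, and let $f_i(a,b)=a+ib$. This map takes at most $((\ell+1)R)^r=2^{s/2+O(\sqrt m)}$ values, and its fibers have size at most $R^r$. If $z_i=(a_i,b_i)$, then adding the $\ell$ equations gives $b_2+\cdots+b_\ell=(\ell-1)b_1$. Since the $b_i$ lie on a sphere, they are equal, and then so are the $a_i$.
\end{proof}

In the {\it cycle test}, vertices $u_1,\ldots,u_\ell$ hold strings $z_1,\ldots,z_\ell\in\{0,1\}^s$. For $i=1,\ldots,\ell$ in turn, $u_i$ sends $f_i(z_i)$ to $u_{i+1}$ (where $u_{\ell+1}=u_1$), which {\it objects} unless this value equals $f_i(z_{i+1})$. The test uses $\ell s/2+O(\sqrt m)$ bits, and nobody objects if and only if the strings are equal. Observe that for $i<\ell$ the vertex $u_{i+1}$ may choose its string after receiving $f_i(z_i)$. This will let one message serve both for decoding and for testing.

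The second tool is a standard use of interactive hashing (compare \cite{Orlitsky}).

\begin{lemma}\label{lem:select}
Suppose that a vertex $u$ of $K_n$ holds a list of at most $L$ codewords, where $L$ is known in advance. There is a static protocol with $O(\log(Lm))$ bits after which $u$ either selects a member of its list or objects, and which makes $u$ select the input $\vec x$ whenever $\vec x$ is in the list.
\end{lemma}

\begin{proof}
Regard the symbols as integers in $[0,q)$. The product of the nonzero numbers $|c_i-c_i'|$, over all $i$ and all $\vec c,\vec c\,'$ in the list, is less than $2^{nL^2m}$. So one of the first $nL^2m$ primes, say $p$, divides none of them, and $p$ has $O(\log(Lm))$ bits. The vertex $u$ sends $p$ to every other vertex $v_i$, which replies with $x_i\bmod p$. At most one member of the list is congruent to $\vec x$ modulo $p$ in all coordinates. The vertex $u$ selects it if it exists, and objects otherwise.
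\end{proof}

The third tool will show that the lists are short.

\begin{lemma}\label{lem:spread}
Let $k<n-d+1$, and let $\ma Y$ be a family of $2^{O(m)}$ subsets of $Q^n$, chosen independently of the code. Then almost all $C\in\ma C$ satisfy $|C\cap Y|\le m^2+11q^{k-n}|Y|$ for every $Y\in\ma Y$.
\end{lemma}

\begin{proof}
Choose $C\in\ma C$ uniformly, and order its codewords at random. By \eqref{eq:balls}, each codeword, conditioned on all the others, is uniform on a set of at least $q^n/2$ vectors. Hence, for $j\ge m^2+11q^{k-n}|Y|$,
\[
\Pr[|C\cap Y|\ge j]\le\binom Nj\Big(\frac{2|Y|}{q^n}\Big)^j\le\Big(\frac{2eq^{k-n}|Y|}j\Big)^j\le2^{-m^2}.
\]
The union bound completes the proof.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:complete}}]
We begin with the lower bound. Let $C$ be hard, take an optimal protocol and a set $H$ as in Theorem \ref{thm:hubs}, and let $h=|H|$. By Lemma \ref{lem:moats},
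\begin{equation}\label{eq:first}
|\detect(K_n,C)|\ge n-h+\frac k2(h-1)-O(\eta).
\end{equation}
If $v\in H$, then $\beta(\{v\})\ge k-\eta$ by $(b)$. If $v\notin H$, then $(a)$, applied to the single set $V\setminus\{v\}$, gives $\beta(\{v\})\ge1-\eta$. Summing over the vertices, we obtain
\begin{equation}\label{eq:second}
|\detect(K_n,C)|\ge\frac{kh+n-h}2-O(\eta).
\end{equation}
For $k\le1$ the required bound follows from \eqref{eq:second}, and for $k\ge2$ it follows from \eqref{eq:first}. Let $1<k<2$. If $h\ge n-1$, then \eqref{eq:second} gives $(k(n-1)+1)/2-O(\eta)$. If $h\le n-2$, then \eqref{eq:first} gives $(k(n-3)+4)/2-O(\eta)$. The smaller of the two main terms is $\phi_n(k)$.

We turn to the upper bound. For $k\ge2$ we use the trivial protocol. In the other three cases, a vertex that objects carries on with a fixed codeword in place of its selection, so the schedule is static. At the end every vertex tells $v_1$, with one bit, whether it has objected, and the input is accepted if nobody has.

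\medskip
\noindent\textbf{Case $0<k\le1$.} Each $v_i$ applies Lemma \ref{lem:select} to the list $\{\vec c\in C:c_i=x_i\}$. For almost all codes all these lists have size $O(m^2)$. This follows from Lemma \ref{lem:spread}, except when $k=1$ and $d=n$, in which case they have size $1$. The $n$ vertices then run the cycle test on the $\lceil km\rceil$-bit indices of their selections. A codeword passes. Conversely, if nobody objects, then all vertices have selected the same codeword, and it agrees with $\vec x$ everywhere. The cost is $kn/2+O(m^{-1/2})$.

\medskip
\noindent\textbf{Case $1<k\le3/2$.} Here and in the next case $k$ is not an integer, so $k<n-d+1$. Take $f_1,\ldots,f_n$ from Lemma \ref{lem:cycle} with $s=m$. For $2\le i\le n$, each set
\[
Y_i(a,\mu)=\{\vec y\in Q^n:y_i=a,\ f_{i-1}(y_1)=\mu\}
\]
has size at most $q^{n-3/2}2^{O(\sqrt m)}$. By Lemma \ref{lem:spread}, for almost all codes each of these sets contains at most $2^{O(\sqrt m)}$ codewords, and at most $m^2+11q^{k-1}$ codewords have any given first symbol. So a codeword $\vec c$ is determined by $c_1$ and an index $z(\vec c)$ of $(k-1)m+O(\log m)$ bits.

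\smallskip
\noindent{\it Step $(i)$.} The vertex $v_1$ sends $f_1(x_1)$ to $v_2$.

\smallskip
\noindent{\it Step $(ii)$.} For $i=2,\ldots,n$ in turn, $v_i$, having received $\mu$, selects a codeword $\vec c^{\,i}$ from $C\cap Y_i(x_i,\mu)$ by Lemma \ref{lem:select}, and sends $f_i(c^i_1)$ to $v_{i+1}$, where $v_{n+1}=v_1$. The vertex $v_1$ objects unless it receives $f_n(x_1)$.

\smallskip
\noindent{\it Step $(iii)$.} The vertices $v_2,\ldots,v_n$ run the cycle test on the indices $z(\vec c^{\,i})$.

\smallskip
\noindent{\it Verification.} If $\vec x\in C$, then by induction on $i$ it lies in the list of $v_i$ and is selected, so nobody objects. Conversely, suppose that nobody objects. Steps $(i)$ and $(ii)$ form a successful cycle test on $x_1,c_1^2,\ldots,c_1^n$, so these symbols are equal. By Step $(iii)$ the indices are equal too. Hence all the $\vec c^{\,i}$ are the same codeword, and it agrees with $\vec x$ in every coordinate. Up to $O(m^{-1/2})$, the cost is
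\[
\frac n2+\frac{(n-1)(k-1)}2=\frac{k(n-1)+1}2.
\]

\medskip
\noindent\textbf{Case $3/2<k<2$.} Let $s=\lceil(k-1)m\rceil$, and write each symbol $a$ as $(a',a'')$, where $a'$ consists of its first $s$ bits. Apply Lemma \ref{lem:cycle} twice with $\ell=n-1$, to obtain maps $f_j$ on $Q$ and $g_j$ on $\{0,1\}^s$. For $3\le i\le n$, each set
\[
Y_i(a,\mu,\nu)=\{\vec y\in Q^n:y_i=a,\ f_{i-2}(y_1)=\mu,\ g_{i-2}(y_2')=\nu\}
\]
has size at most $q^{n-1-k/2}2^{O(\sqrt m)}\le q^{n-k}2^{O(\sqrt m)}$. By Lemma \ref{lem:spread}, for almost all codes each of these sets contains at most $2^{O(\sqrt m)}$ codewords, and at most $m^2+11$ codewords $\vec c$ have any given value of $(c_1,c_2')$. So $\vec c$ is determined by $(c_1,c_2')$ and an index $z(\vec c)$ of $O(\log m)$ bits.

\smallskip
\noindent{\it Step $(i)$.} The vertices $v_1$ and $v_2$ send $f_1(x_1)$ and $g_1(x_2')$, respectively, to $v_3$.

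\smallskip
\noindent{\it Step $(ii)$.} For $i=3,\ldots,n$ in turn, $v_i$, having received $\mu$ and $\nu$, selects $\vec c^{\,i}$ from $C\cap Y_i(x_i,\mu,\nu)$ by Lemma \ref{lem:select}, and computes $f_{i-1}(c^i_1)$ and $g_{i-1}((c^i_2)')$. If $i<n$, it sends both values to $v_{i+1}$. The vertex $v_n$ sends the first to $v_1$ and the second to $v_2$, which object unless they receive $f_{n-1}(x_1)$ and $g_{n-1}(x_2')$, respectively.

\smallskip
\noindent{\it Step $(iii)$.} The vertex $v_2$ sends $x_2''$ to $v_3$, and each $v_i$ with $i\ge4$ sends $z(\vec c^{\,i})$ to $v_3$. The vertex $v_3$ objects unless $x_2''=(c^3_2)''$ and all the indices equal $z(\vec c^{\,3})$.

\smallskip
\noindent{\it Verification.} A codeword passes, as before. If nobody objects, then the first two steps form successful cycle tests on $v_1,v_3,\ldots,v_n$ and on $v_2,v_3,\ldots,v_n$. Thus $c^i_1=x_1$ and $(c^i_2)'=x_2'$ for all $i\ge3$. By Step $(iii)$, all the $\vec c^{\,i}$ are the same codeword and its second symbol is $x_2$. This codeword is therefore $\vec x$. Up to $O(m^{-1/2})$, the cost is
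\[
\frac{n-1}2+\frac{(n-1)(k-1)}2+(2-k)=\frac{k(n-3)+4}2.\qedhere
\]
\end{proof}

\section{Codes of rate at least $2/3$ - The trivial protocol over every graph}

For codes of high rate we can remove the factor of $2$ in Theorem \ref{thm:general}.

\begin{theorem}\label{thm:highrate}
If $k\ge2n/3$, then for every hard code $C\in\ma C$ and every connected graph $G$,
\[
\sigma(G)-O\Big(\frac{\log m}m\Big)\le|\detect(G,C)|\le\sigma(G).
\]
\end{theorem}

Some condition on the rate is necessary. If $G$ is a path, then taking for $H$ the endpoints of a middle edge gives $W_k(G)\le\sigma(G)-\lfloor n/2\rfloor+k$. By Theorem \ref{thm:general}, the trivial protocol on the path can thus be beaten for every code when $k<\lfloor n/2\rfloor$.

The idea of the proof is to replace $H$ by two of its vertices, which together are connected well enough to collect all the symbols.

\begin{lemma}\label{lem:pair}
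Let $k\ge2n/3$, and let a protocol and a set $H$ be as in Theorem \ref{thm:hubs}. Then there are $h,h'\in H$, possibly equal, such that $\beta(A)\ge n-|A|-\eta$ for every $A\supseteq\{h,h'\}$.
\end{lemma}

\begin{proof}
Write $\psi(A)=|A|+\beta(A)$, and call $A$ {\it deficient} if $\psi(A)<n-\eta$. By $(a)$ with $t=1$, no deficient set contains $H$. Let $U\subseteq H$ be an inclusion-minimal set that is contained in no deficient set. It is nonempty, since $\emptyset$ is deficient. It suffices to show that $|U|\le2$.

Suppose that $h_1,h_2,h_3\in U$ are distinct. By minimality there are deficient sets $X_i\supseteq U\setminus\{h_i\}$, and necessarily $h_i\notin X_i$. Let $B_i$ consist of the vertices that lie outside $X_i$ and in both of the other two sets, and let $X=X_1\cup X_2\cup X_3$. Then $h_i\in B_i$ and $U\subseteq X$. We use the following form of a standard inequality for three cuts:
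\begin{equation}\label{eq:three}
\psi(X_1)+\psi(X_2)+\psi(X_3)\ge\psi(B_1)+\psi(B_2)+\psi(B_3)+\psi(X).
\end{equation}
To verify it, give each vertex the pattern in $\{0,1\}^3$ of its membership in $X_1,X_2,X_3$. The sets $B_1,B_2,B_3,\ov X$ correspond to the four patterns of even weight. A vertex whose pattern has weight $0,1,2,3$ is counted that many times on the left, and $0,1,2,1$ times, respectively, on the right. An edge whose endpoints have equal patterns is counted on neither side. Any other edge is counted on the left as many times as the Hamming distance of the two patterns, and on the right once for each of them that has even weight. Since distinct patterns of even weight are at distance $2$, \eqref{eq:three} follows.

Now $\psi(B_i)\ge k+1-\eta$ by $(b)$, and $X$ is not deficient. So \eqref{eq:three} gives $3(n-\eta)>3(k+1-\eta)+n-\eta$, that is, $2n>3k+3-\eta$. This contradicts $k\ge2n/3$.
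\end{proof}

We finish with the usual proof that the cut condition suffices for flows to two sinks, a variant of Hu's two-commodity flow theorem \cite{Hu}.

\begin{proof}[\textbf{Proof of Theorem \ref{thm:highrate}}]
Only the lower bound needs proof. Take an optimal protocol, and let $h,h'$ be given by Lemma \ref{lem:pair}. For $A\subseteq V$ define
\[
D(A)=\tfrac12|\{v:A\text{ separates }v\text{ from }h\}|+\tfrac12|\{v:A\text{ separates }v\text{ from }h'\}|.
\]
We claim that $\beta(A)\ge D(A)-\eta$. If $h$ and $h'$ lie on the same side of the cut, this is Lemma \ref{lem:pair}, applied to that side. Otherwise $D(A)=n/2\le k$, and the claim follows from $(c)$.

Put $\varphi_\pm(v)=(\dist(v,h)\pm\dist(v,h'))/2$, and
\[
\begin{aligned}
\delta(u,v)&=|\varphi_+(u)-\varphi_+(v)|+|\varphi_-(u)-\varphi_-(v)|\\
&=\max\{|\dist(u,h)-\dist(v,h)|,\ |\dist(u,h')-\dist(v,h')|\}.
\end{aligned}
\]
Then $\delta(u,v)\le\dist(u,v)$, with equality when $u\in\{h,h'\}$. Let $A_\theta^\pm=\{v:\varphi_\pm(v)\le\theta\}$. The set of $\theta\in[-n,n]$ for which $A_\theta^\pm$ separates $u$ from $v$ has measure $|\varphi_\pm(u)-\varphi_\pm(v)|$. Therefore
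\[
\begin{aligned}
\sum_{e\in E}\beta(e)&\ge\sum_{uv\in E}\beta(uv)\delta(u,v)=\int_{-n}^n\big(\beta(A_\theta^+)+\beta(A_\theta^-)\big)\,d\theta\\
&\ge\int_{-n}^n\big(D(A_\theta^+)+D(A_\theta^-)\big)\,d\theta-4n\eta\\
&=\frac12\sum_{v\in V}\big(\dist(v,h)+\dist(v,h')\big)-4n\eta\ \ge\ \sigma(G)-4n\eta,
\end{aligned}
\]
as required.
\end{proof}

\section{Concluding remarks and open problems}

For $k\ge2$, Corollary \ref{cor:trivial} shows that no upper bound on $|\detect(K_n,C)|$ in terms of $n,k,d$ alone can asymptotically improve on the trivial one. A cheaper static protocol must use structure that almost all codes lack. The following questions are not settled by our methods.

\begin{itemize}
\item[(1)] Find an explicit code, or a linear one, with $k<n/2$ and $|\detect(K_n,C)|=n-1-o(1)$. Linear codes are too few for the proof of Theorem \ref{thm:hubs}. In particular, our results say nothing about the question on Reed--Solomon codes in Problem (3) of \cite{ST}.

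\item[(2)] Does Theorem \ref{thm:highrate} hold for all $k\ge n/2$? The stronger assumption $k\ge2n/3$ was used only in Lemma \ref{lem:pair}.

\item[(3)] For a given graph and $k<2n/3$, where does the typical cost lie between $W_{k/2}(G)$ and $W_k(G)$? Theorem \ref{thm:complete} shows that it need not be at either end.
\end{itemize}

\end{document}
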